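# Method of moments for cryo-EM with non-uniform viewing angles: a sharp threshold for the band limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cryo-electron microscopy (cryo-EM), a non-uniform distribution of viewing angles is expected to let the first two moments of the images determine the molecule. We ask how many spherical harmonic degrees these moments determine *stably*. Consider a molecule in the unit ball, expanded in prolate spheroidal wave functions of bandwidth $c$ up to degree $L$. For distributions that are uniform in the image plane and have a fixed band limit, we find a sharp transition at $L=\lambda_*c$, where $\lambda_*=0.12837\ldots$. Above it, for every such distribution, a typical molecule has a substantially different companion whose moments agree with its own up to $e^{-\gamma c}$. Below it, for almost every distribution in a family of band limit three, the moments determine both molecule and distribution with a Lipschitz constant polynomial in $c$. At full resolution, no in-plane uniform distribution improves on the $\sigma^6$ sample complexity until the noise level $\sigma$ is exponentially large in $c$.

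## 1. Introduction

Single-particle cryo-EM reconstructs a molecule from noisy tomographic projections taken at unknown orientations. Kam [9] proposed to work with low-order statistics of the images. For uniformly distributed orientations, the second moment leaves one orthogonal matrix undetermined in each spherical harmonic degree, and a third moment is needed.

Sharon, Kileel, Khoo, Landa and Singer [15] found that non-uniformity can remove this ambiguity. They gave a provable algorithm for known distributions that are non-uniform also in the image plane. For the physically relevant *in-plane uniform* distributions, they gave numerical evidence of finite identifiability up to degree ten. Their work is the basis for the expectation that order $\sigma^4$ images suffice, in place of $\sigma^6$ [3].

Later work proves uniqueness from the second moments of two datasets, one of them uniform [10], and from three moments [1]. When there is no projection, two moments and four radial shells suffice for a generic in-plane uniform distribution, at any degree [4]. Recent algorithms add the third moment to relieve ill-posedness [8, 16]. To our knowledge, the conditioning of the two-moment problem as the resolution grows has not been determined.

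Three features of [15] lead to our question. First, it is motivated by a count: $N\times N$ images give order $N^3$ equations for order $N^3$ unknowns, and the constants are not compared. Second, its algorithm assumes $S(L)\ge 2L+1$, where $S(\ell)$ is the number of radial functions in degree $\ell$. This appears there as a sufficient condition only. Third, the reported condition numbers rise quickly with $L$. We therefore ask: *at a given bandwidth, up to which degree can the two moments be inverted stably?*

The closest earlier work is Elser's count [5] for X-ray correlations of *uniformly* oriented particles. By a WKB approximation he found fewer constraints than unknowns. The function $\tau$ below and the integral of $\tau^2$ already appear in that count. Exponential instability caused by a shortage of effective measurements is familiar from the Calderón problem [13].

### 1.1. Our contribution

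Set
$$\tau(x)=\tfrac1\pi\left(\sqrt{1-x^2}-x\arccos x\right)\quad(0\le x\le1),\qquad \tau(x)=0\quad(x>1).$$
Let $\lambda_*=0.12837\ldots$ be the root of $\tau(x)=2x$. Since $S(\ell)=c\,\tau(\ell/c)+o(c)$, the condition $S(L)\ge2L+1$ first fails at $L\approx\lambda_*c$. We show that this is exactly where stability ends.

- Above the threshold, the problem is exponentially unstable at typical molecules, even if the distribution is known. This holds for every in-plane uniform distribution whose band limit is at most a small multiple of $c$. For $L\ge0.282\,c$ it holds for all in-plane uniform distributions (Theorem 3).
- Below the threshold, the problem is globally and polynomially stable for almost every density $1+\rho_1+\rho_3$, where $\rho_p$ is a harmonic of degree $p$. The density may be unknown within this family (Theorem 7).

For $N\times N$ images at the Nyquist bandwidth $c=\pi N/2$, the threshold is $L\approx0.2N$. The full expansion has $L\approx1.57N$.

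### 1.2. Organization

Section 2 sets up the model and the moments. Section 3 proves the two theorems, and Section 4 discusses their scope. Supporting lemmas are proved in the appendices. Throughout, $c$ is large, and $C,\gamma,\kappa$ denote positive constants that are independent of $c$ and $L$ and may change from line to line.

## 2. Method of moments

### 2.1. Image formation model

We describe a real molecule $\phi$ by $f=\operatorname{Re}\hat\phi+\operatorname{Im}\hat\phi$ on the ball of radius $c$. This unitary change of variables commutes with rotations and with taking central slices. With $e_\varphi=(\cos\varphi,\sin\varphi,0)$, the clean image at $R\in\mathrm{SO}(3)$ is
$$I_R(r,\varphi)=f(rRe_\varphi),\qquad 0\le r\le c.$$
We observe independent copies of $I_R$ in white Gaussian noise of variance $\sigma^2$. The moments $m_1=\mathbb E I_R$ and $m_2=\mathbb E\,I_R\otimes I_R$ are measured in $L^2$ norm.

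The law of $R$ is *in-plane uniform* if it is invariant under right multiplication by rotations about the $z$-axis. Its density $\rho$, if there is one, is then a function of the third column $\mathbf n\in S^2$ of $R$. It has *band limit* $P$ if it is a polynomial of degree at most $P$. Invariant measures on $S^2$ and $\mathrm{SO}(3)$ have mass one.

### 2.2. Representation of the volume

We use the discretization of [15, Appendix A]. Let $PW_\ell\subset L^2((0,\infty),r^2dr)$ consist of the functions
$$F(r)=\sqrt{2/\pi}\int_0^1j_\ell(rs)g(s)s^2ds,\qquad g\in L^2((0,1),s^2ds).$$
The radial prolate spheroidal wave functions are the eigenfunctions on $PW_\ell$ of the form $\int_0^cF^2r^2dr$.

Fix $\delta\in(0,1)$. Let $\mathcal R_\ell$ be the span of the eigenfunctions with eigenvalue at least $\delta$, and put $S(\ell)=\dim\mathcal R_\ell$. We regard all the $\mathcal R_\ell$ as subspaces of $\mathcal L=L^2((0,c),r^2dr)$.

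Let $\mathcal H_\ell$ be the space of real spherical harmonics of degree $\ell$, and let $\mathbf y_\ell$ be the vector formed by an orthonormal basis. The volumes are
$$f(r\omega)=\sum_{\ell=0}^L\big(A_\ell\,\mathbf y_\ell(\omega)\big)(r),\qquad A_\ell:\mathbb R^{2\ell+1}\to\mathcal R_\ell,\qquad \|f\|^2=\sum_\ell\|A_\ell\|_F^2 .$$
They form a space $\mathcal V$. Each extends to the transform of a function supported in the unit ball, of norm at most $C\|f\|$. Hence $\|I_R\|\le C\|f\|$. A *random volume* has independent $N(0,1/c)$ coefficients in an orthonormal basis.

Let $\mathcal G$ be the group generated by the rotations and two sign changes: that of all odd degrees (handedness), and that of all even degrees $\ell\ge2$. Put $d(f,f')=\min_{g\in\mathcal G}\|f'-gf\|$.

**Lemma 1.**

(a) $PW_{\ell+2}\subset PW_\ell$.

(b) For $0<\epsilon\le1/4$ there are orthogonal projections $\Pi_\ell$ on $PW_\ell$, of rank at most $c(\tau(\ell/c)+\epsilon)$, such that $\sup_{[0,c]}|F-\Pi_\ell F|\le e^{-\gamma c}\|F\|$. Here $\gamma$ depends only on $\epsilon$.

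(c) $S(\ell)=c\,\tau(\ell/c)+o(c)$ uniformly in $\ell$, and $S(\ell)=0$ for $\ell\ge2c$.

The proof is in Appendix A. By (c), we may assume $L\le2c$.

### 2.3. Low-order moments

Under in-plane uniformity, $m_1$ is radial and $m_2$ depends on its two angles only through their difference $\psi$. As a kernel in the two radii,
$$m_2(\psi)=\sum_{\ell,\ell'}A_\ell B_{\ell\ell'}(\psi)A_{\ell'}^T,\qquad B_{\ell\ell'}(\psi)=\mathbb E\,\mathbf y_\ell(Re_0)\,\mathbf y_{\ell'}(Re_\psi)^T .$$
In the right angular basis, this expression is local in the degree.

**Lemma 2.** Let $\rho$ have band limit $P$, with $P\ge2$ even. Let $C_k$ be the orthogonal polynomials for the weight $(1-t^2)^{P/2}$. Then
$$m_2(\psi)=\sum_k G_k\,C_k(\cos\psi)+\sin\psi\sum_kD_k\,C_{k-1}(\cos\psi),$$
with $G_k$ symmetric and $D_k$ antisymmetric. The kernel $G_k$ involves only $A_k,A_{k+2},\dots,A_{k+P}$ and the even part of $\rho$. The kernel $D_k$ involves only $A_k,A_{k+2},\dots,A_{k+P-2}$ and the odd part of $\rho$.

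*Proof.* Averaging over in-plane rotations shows that $B_{\ell\ell'}=0$ unless $\ell\equiv\ell'$ mod 2. It also shows that $B_{\ell\ell'}$ contains only frequencies $q\equiv\ell$ with $|q|\le\min(\ell,\ell')$, and that $B_{\ell\ell'}(\psi)^T=B_{\ell'\ell}(-\psi)$.

Multiplying $R$ on the right by the half-turn about $e_0$ reverses both $\psi$ and $\mathbf n$. So the even and odd parts in $\psi$ come from the even and odd parts of $\rho$. These are restrictions of homogeneous polynomials of degrees $P$ and $P-1$.

Let $h$ be one of these polynomials, of degree $p$, and let $B^h$ be its contribution. Substitute $x=Re_0$ and $y=Re_\psi$, so that $\mathbf n=x\times y/\sin\psi$. For any polynomial $g$,
$$\frac12\int_0^\pi B^h_{\ell\ell'}(\psi)\,g(\cos\psi)\sin^{p+1}\psi\,d\psi=\iint\mathbf y_\ell(x)\mathbf y_{\ell'}(y)^T\,h(x\times y)\,g(x\cdot y)\,dx\,dy.\tag{1}$$
The right side vanishes when $p+\deg g<\max(\ell,\ell')$. This gives the stated ranges. ∎

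## 3. Conditioning

### 3.1. Known, in-plane uniform $\rho$: above the threshold

Let $\lambda^*=0.281\ldots$ be the positive root of $\int_0^\lambda(\tau(x)^2-2x\tau(x))\,dx=0$. The integral is negative for all larger $\lambda$.

**Theorem 3.** Let $\lambda>\lambda_*$. There are $\beta,\gamma,\theta>0$ with the following property. Suppose that $L\ge\lambda c$ and that $\rho$ is in-plane uniform with band limit at most $\beta c$. With probability at least $1-e^{-\gamma c^3}$, a random volume $f$ admits $f'\in\mathcal V$ such that
$$\|f'\|=\|f\|,\qquad d(f,f')\ge\theta\|f\|,\qquad m_1(f')=m_1(f),\qquad\|m_2(f')-m_2(f)\|\le e^{-\gamma c}\|f\|^2 .$$
If $\lambda>\lambda^*$, the same holds for every in-plane uniform probability measure.

A dimension count alone would give only nearby solutions. The next lemma, proved in Appendix B, gives distant ones.

**Lemma 4.** For each $\alpha>0$ there is $\theta>0$ with the following property. Let $Q:\mathbb R^M\to\mathbb R^m$ be a polynomial map of degree at most two, with $m\le(1-\alpha)M$, and let $x$ be standard Gaussian. With probability at least $1-2e^{-M/2}$, there is $x'$ with $Q(x')=Q(x)$ and $\|x'-x\|\ge\theta\sqrt M$.

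*Proof of Theorem 3.* We construct a quadratic map $\tilde m_2$ with
$$\|\tilde m_2(f)-m_2(f)\|\le e^{-\gamma c}\|f\|^2\quad\text{on }\mathcal V.\tag{2}$$
We also select $M\ge\kappa c^3$ coefficients of $f$. When only these vary, $\tilde m_2$ will range in an affine space of dimension at most $(1-2\alpha)M$, for some fixed $\alpha>0$.

Suppose first that $\rho$ is band-limited. Choose $\lambda_*<x_0<\min(\lambda,1)$, so that $\tau(x_0)^2<2x_0\tau(x_0)$. Take $x_1\in(x_0,\lambda)$ close to $x_0$, and then $\beta,\epsilon$ small, so that
$$(x_1-x_0+\beta)\big(\tau(x_0-\beta)+\epsilon\big)^2<\int_{x_0}^{x_1}2x\tau(x)\,dx.\tag{3}$$
Select the coefficients of degrees $x_0c\le\ell\le x_1c$. By Lemma 1(c), $M/c^3$ tends to the right side of (3).

Put $k_0=\lfloor(x_0-\beta)c\rfloor-2$. To every radial function of degree $\ell\ge k_0$ apply $\Pi_{k_0}$ or $\Pi_{k_0+1}$, according to the parity of $\ell$. This is possible by Lemma 1(a). Let $\tilde m_2(f)$ be the second moment of the resulting function. Lemma 1(b) gives (2).

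By Lemma 2, only the $G_k,D_k$ with $k_0\le k\le x_1c$ depend on the selected coefficients. Each such pair consists of a symmetric and an antisymmetric tensor over the range of a single projection. If that range has dimension $N$, the pair has $N^2$ real entries. The total is therefore at most $c^3$ times the left side of (3), up to $O(c^2)$.

For an arbitrary distribution, select all coefficients. The $q$-th angular Fourier coefficient $a_q(R)$ of $I_R$ involves only degrees $\ell\ge|q|$ with $\ell\equiv q$. It therefore lies in the complexification of $PW_{|q|}$, with norm at most $c^C\|f\|$. Replace it by $\tilde a_q=\Pi_{|q|}a_q$, and let $\tilde m_2$ be the second moment of the modified images. Again (2) holds.

This $\tilde m_2$ is determined by the Hermitian matrices $\mathbb E\,\tilde a_q\tilde a_q^*$ with $0\le q\le L$. Together they have at most
$$c^3\int_0^{L/c}(\tau+\epsilon)^2+O(c^2)\tag{4}$$
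real entries. On the other hand, $M=c^3\int_0^{L/c}2x\tau+o(c^3)$. For $\lambda>\lambda^*$ and small $\epsilon$, this is the required deficit.

In both cases, let $\Gamma$ be an independent $s\times\dim\mathcal V$ matrix with $N(0,1/s)$ entries, where $s=\lfloor\alpha M/2\rfloor$. The first moment has $O(c^2)$ entries. Condition on $\Gamma$ and on the unselected coefficients, rescale, and apply Lemma 4 to
$$Q(f)=\big(\tilde m_2(f),\,m_1(f),\,\|f\|^2,\,\Gamma f\big).$$
Except with probability $e^{-\gamma c^3}$, we obtain $f'$ with $Q(f')=Q(f)$ and $\|f'-f\|\ge\kappa\|f\|$. By (2), only the claim about $d(f,f')$ remains.

The group $\mathcal G$ has a $1/c$-net in operator norm with $O(c^6)$ elements. Except with probability $e^{-\gamma c^3}$, we have $\|\Gamma\|\le C$, and $\|\Gamma(f-gf)\|\ge\frac12\|f-gf\|$ for all $g$ in the net. Since $\Gamma f=\Gamma f'$, this gives $\|f-gf\|\le2C\|f'-gf\|$. Hence
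$$\kappa\|f\|\le\|f'-f\|\le(1+2C)\|f'-gf\|$$
on the net, and the claim follows. ∎

The first part extends to any fixed real-analytic density. One defines $\tilde m_2$ with the truncation of $\rho$ at degree $\beta c$, which preserves (2).

**Corollary 5.**

(a) Scale the pair in Theorem 3 to unit norm, and let $\sigma\ge1$. Any test that distinguishes $f$ from $f'$ with both error probabilities at most $1/3$ needs at least $\kappa\min(\sigma^6,e^{2\gamma c}\sigma^4)$ images.

(b) Take the full expansion and any in-plane uniform distribution, and let $\epsilon>0$. At every unit volume, the fraction of singular values of the Jacobian of $f\mapsto(m_1,m_2)$ that exceed $e^{-\gamma(\epsilon)c}$ is at most
$$\frac8{3\pi}-\frac12+\epsilon=0.3488\ldots+\epsilon .$$

*Proof.* For (a) we follow the argument of [2]. Subtract the common mean. The clean images then have mean zero and norm at most $C$. By Jensen's inequality, the likelihood ratio of each noisy law against pure noise is at least $e^{-C^2/2\sigma^2}$.

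Let $\Delta_j$ be the difference of the $j$-th centered moments. The Hermite expansion of the likelihood ratios gives
$$\chi^2\le C\sum_{j\ge2}\frac{\|\Delta_j\|^2}{j!\,\sigma^{2j}}\le C\big(e^{-2\gamma c}\sigma^{-4}+\sigma^{-6}\big).$$
Tensorization and Pinsker's inequality prove (a).

For (b), polarization of (2) shows that the Jacobian is exponentially close to a matrix whose rank is bounded by (4). Finally, $\int_0^1\tau^2=\pi^{-2}(16/27-\pi/9)$ and $\int_0^12x\tau=2/(9\pi)$. ∎

### 3.2. Unknown, in-plane uniform $\rho$: below the threshold

Let $\mathcal O$ be the ten-parameter family of probability densities $\rho=1+\rho_1+\rho_3$ with $\rho_p\in\mathcal H_p$. Let $J=(J_1,J_2,J_3)$ be the Hermitian angular momentum operators, and put $J_+=J_1+iJ_2$.

For a harmonic polynomial $h$ of odd degree, let $T_k(h)$ be $i$ times the symmetrized product $h(J)$, acting on $\mathcal H_k$. It is real and antisymmetric when $h$ is real. With $\Lambda=k(k+1)$, define
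$$H_k=\frac{k^2}{(k+1)(2k+1)}\left(T_k(\rho_1)+\frac{T_k(\rho_3)}{(k-1)(k-\frac12)}\right),\qquad X_k=\frac{-5k^3\,T_k(\rho_3)}{2\Lambda(\Lambda-2)(\Lambda-\frac34)} .$$
For $k=1$ the terms containing $T_1(\rho_3)=0$ are omitted.

The polynomials $(a\cdot\mathbf n)^3$, with $a\in\mathbb C^3$ and $a\cdot a=0$, span the complexification of $\mathcal H_3$. Let $Y_k:\mathcal H_{k+2}\to\mathcal H_k$ depend linearly on $\rho_3$, and take on these polynomials the value
$$\frac{-3k^2\,\Omega_a\partial_a^2}{(k+1)(k+2)(k+3)(2k+3)(2k+5)},\qquad\Omega_a=i\,a\cdot J=(a\times x)\cdot\nabla .$$
Here $\partial_a$ acts on homogeneous harmonic polynomials. Write $P_\ell$ for the Legendre polynomials, and set $A_\ell=0$ for $\ell>L$.

**Lemma 6.** For $\rho\in\mathcal O$, the first moment is $A_0$, and
$$m_2(\psi)=\sum_\ell A_\ell A_\ell^T\,P_\ell(\cos\psi)+\sin\psi\sum_{k\ge1}D_k\,P''_{k+1}(\cos\psi),$$
where
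$$D_k=\frac{A_k(H_k+X_k)A_k^T+A_kY_kA_{k+2}^T-A_{k+2}Y_k^TA_k^T}{k^3}-\frac{A_{k+2}H_{k+2}A_{k+2}^T}{(k+2)^3}.$$

The proof is in Appendix C. The formula shows that $\mathcal G$ is an unavoidable ambiguity when rotations act also on $\rho$.

Call $\rho\in\mathcal O$ *non-degenerate* if the following conditions hold.

1. After a rotation, $\rho_1=bz$ with $b>0$.
2. In these coordinates, the coefficients $\beta_2$ of $z(x+iy)^2$ and $\beta_3$ of $(x+iy)^3$ in the spherical harmonic expansion of $\rho_3$ are nonzero.
3. The matrices $Y_1$ and $Y_2$ have full row rank.

**Theorem 7.** Let $\lambda<\lambda_*$, let $4\le L\le\lambda c$, and fix a non-degenerate $\rho\in\mathcal O$. With probability at least $1-e^{-c^\gamma}$, a random volume $f$ has the following property. For all $f'\in\mathcal V$ and $\rho'\in\mathcal O$,
$$d(f,f')+\min_{g\in\mathrm{SO}(3)}\|\rho'-g\rho\|\le c^C\Delta,\qquad\Delta=\sum_{j=1}^2\|m_j(f',\rho')-m_j(f,\rho)\| .$$

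Solving for one degree after another could amplify errors exponentially, so we estimate all degrees at once. The key is that $H_k$ has size $k$, while $X_k$ and $Y_k$ are bounded. This forces Kam's missing orthogonal matrices to be nearly banded. Banded matrices have few enough entries to be recovered from the equations that survive when the neighboring degrees are projected out.

For $M:\mathcal H_{k'}\to\mathcal H_k$, write $\nabla M=H_kM-MH_{k'}$. Put $w=c^{1/4}$ and fix eigenbases of the Hermitian matrices $iH_k$. Call $M$ *banded* if its entries vanish whenever the two eigenvalues differ by more than $3w$.

Let $W_k\subset\mathcal L$ be the range of $A_k$, and let $N_k$ be the orthogonal projection onto $W_k^\perp$. The next two lemmas are proved in Appendices C and D. Unmarked matrix norms are operator norms.

**Lemma 8.** Almost every $\rho\in\mathcal O$ is non-degenerate. For such $\rho$ and $1\le k\le c$:

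(a) $\|\nabla^jX_k\|+\|\nabla^jY_k\|\le C_j$ for every $j\ge0$, and $\|Y_k\|_F\ge\kappa k^{-3}$.

(b) An interval of length $6w$ contains at most $c^{24/25}$ eigenvalues of $iH_k$.

(c) For $k\ge2$ and real orthogonal $O$, we have $\min_\pm\|O\mp I\|_F\le c^C(\|[O,H_k]\|_F+\|[O,X_k]\|_F)$.

**Lemma 9.** In the setting of Theorem 7, there is a constant $s$ such that the following statements hold for all $k\le L$, with probability at least $1-e^{-c^\gamma}$.

(a) The singular values of $A_k$ lie in $[\kappa,C]$. So do those of $A_4$ projected onto $(W_2+W_6)^\perp$.

(b) Every $x\in W_k$ satisfies $\|x\|\le C\max_{1\le j\le s}\operatorname{dist}(x,W_{k+2j})$.

(c) All banded $Z$ and $F$ satisfy
$$\|N_{k+2}A_kZA_{k+2}^TN_k\|_F\ge\kappa\|Z\|_F\quad(1\le k\le L-2),$$
$$\|N_{k-2}A_kFA_k^TN_{k+2}\|_F\ge\kappa\|F\|_F\quad(k\ge3).$$

*Proof of Theorem 7.* We work on the event of Lemma 9. Write $\eta$ for any quantity of norm at most $c^C\Delta$.

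**Step 1: orthogonal matrices.** By orthogonality of the polynomials in Lemma 6, the two pairs have the same $A_0$, $A_\ell A_\ell^T$ and $D_k$, up to $\eta$. The Procrustes inequality [18, Lemma 5.4] states that
$$\min_{O\text{ orthogonal}}\|A'-AO\|_F\le C\,\sigma_{\min}(A)^{-1}\|A'A'^T-AA^T\|_F .$$
Hence $A'_\ell=A_\ell O_\ell+\eta$. If $\Delta$ exceeds any fixed negative power of $c$, the theorem already follows, so we assume that it does not. At the cost of a power of $c$ in $\Delta$, we may then take $A'_0=A_0$ and $A'_\ell=A_\ell O_\ell$.

**Step 2: the distribution.** To both sides of $D_2$ and $D_4$ apply a bounded left inverse of $A_4$ that annihilates $W_2+W_6$. This isolates the terms $H_4$ and $H_4+X_4$, and gives
$$O_4T_4(\rho_p')O_4^T=T_4(\rho_p)+\eta,\qquad p=1,3.\tag{5}$$
Rotate $(f',\rho')$ so that $\rho'_1=b'z$ with $b'\ge0$. Comparing norms gives $b'=b+\eta$. So $O_4$ commutes with $J_3$ up to $\eta$. In the eigenbasis of $J_3$ we thus have $O_4=\operatorname{diag}(d_m)+\eta$ with $|d_m|=1$.

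The two cubics in condition 2 correspond to $J_+J_3J_+$ and $J_+^3$. The $(m+j,m)$ entry of $T_k(\rho_3)$ is therefore $\beta_j$ times a number of modulus at least one, along the edges
$$m\sim m+3\quad(j=3),\qquad m\sim m+2\ \text{ with }m\ne-1\quad(j=2).\tag{6}$$
This graph on $\{-k,\dots,k\}$ is connected for $k\ge2$, by inspection for $k=2$ and then by induction.

By (5), $d_{m+j}/d_m=u_j+\eta$ along each edge, with $|u_j|=1$ and $u_j$ independent of $m$. The paths $0,2,4$ and $0,3,1,4$ give $u_2^3=u_3^2+\eta$. Hence $d_m=d_0(u_3/u_2)^m+\eta$.

So conjugation by $O_4$ is, up to $\eta$, the action of a rotation about the $z$-axis. The map $T_4$ is equivariant and injective on $\mathcal H_3$. After one more rotation we therefore have $\rho'=\rho+\eta$, and we may take $\rho'=\rho$.

**Step 3: the error equations.** Define
$$E_k=O_kH_kO_k^T-H_k,\qquad F_k=O_kX_kO_k^T-X_k,\qquad Z_k=O_kY_kO_{k+2}^T-Y_k .$$
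These are taken to be zero if they involve a degree above $L$. With $\mathcal E_k=k^{-3}A_kE_kA_k^T$, Lemma 6 gives
$$\mathcal E_k-\mathcal E_{k+2}+k^{-3}\big(A_kF_kA_k^T+A_kZ_kA_{k+2}^T-A_{k+2}Z_k^TA_k^T\big)=\eta.\tag{7}$$
Let $\bar E$ and $\bar F$ be the largest Frobenius norms of $E_k$ and $F_k$ over $k\ge3$. Let $\bar Z$ be the largest Frobenius norm of $Z_k$ over $k\ge1$.

The columns of $\mathcal E_k$ lie in $W_k$. By Lemma 9(b),
$$\|\mathcal E_k\|_F\le C\sum_{j=1}^s\|\mathcal E_k-\mathcal E_{k+2j}\|_F.$$
Summing (7) over at most $s$ steps yields
$$\bar E\le C(\bar F+\bar Z)+\eta.\tag{8}$$

Let $\omega$ be the minimum of $\max_{3\le k\le L}\|O_k-\varsigma_kI\|_F$ over signs $\varsigma_k$ that depend only on the parity of $k$. By Lemma 8(c), each $O_k$ with $k\ge3$ is within $c^C(\bar E+\bar F)$ of $\pm I$. If the signs for $k$ and $k+2$ differ, then $2\|Y_k\|_F\le\bar Z+c^C(\bar E+\bar F)$. The lower bound in Lemma 8(a) now gives a constant $C_0$ with
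$$\omega\le c^{C_0}(\bar E+\bar F+\bar Z).\tag{9}$$

**Step 4: the errors are nearly banded.** Fix a smooth even $\chi:\mathbb R\to[0,1]$, equal to one on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Let $M^\flat$ be obtained by multiplying each entry of $M$ by $\chi((\mu-\mu')/w)$, where $\mu,\mu'$ are the corresponding eigenvalues.

By Fourier inversion, $M^\flat$ is an integral of $e^{tH_k/w}Me^{-tH_{k'}/w}$ against a fixed integrable function of $t$. Thus
$$\|M^\flat\|\le C\|M\|,\qquad\|M-M^\flat\|_F\le(2/w)^j\|\nabla^jM\|_F\quad(j\ge1),$$
where the second bound holds entry by entry. For $k\ge3$ we obtain $\|O_k-O_k^\flat\|_F\le2\bar E/w$. By Lemma 8(a), the differences $X_k-X_k^\flat$ and $Y_k-Y_k^\flat$ have norm at most $c^{-C_0-1}$.

The matrix $O_k^\flat Y_k^\flat(O_{k+2}^\flat)^T-Y_k^\flat$ is banded. Replacing $Y_k$ by $Y_k^\flat$ in $Z_k$ changes it by at most $2\omega\|Y_k-Y_k^\flat\|$ in Frobenius norm. Replacing the two orthogonal matrices changes it by at most $C\bar E/w$. The same applies to $F_k$.

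By (9), both $Z_k$ and $F_k$ are therefore within
$$\xi=C(\bar E+\bar F+\bar Z)/w$$
of a banded matrix in Frobenius norm. The matrices $Z_1$ and $Z_2$ are themselves banded, because $H_1,\dots,H_4$ are bounded.

**Step 5: conclusion.** Multiply (7) by $N_{k+2}$ on the left and by $N_k$ on the right. What remains is $N_{k+2}A_kZ_kA_{k+2}^TN_k=\eta$. Lemma 9(c) and Step 4 give $\bar Z\le C\xi+\eta$.

Next, add (7) for $k-2$ and for $k$, so that $\mathcal E_k$ cancels. Multiply by $N_{k-2}$ on the left and by $N_{k+2}$ on the right. This removes $\mathcal E_{k-2}$, $\mathcal E_{k+2}$ and $F_{k-2}$, and leaves
$$\|N_{k-2}A_kF_kA_k^TN_{k+2}\|_F\le C\bar Z+\eta.$$
Hence $\bar F\le C\xi+\eta$. Together with (8),
$$\bar E+\bar F+\bar Z\le\frac Cw(\bar E+\bar F+\bar Z)+\eta .$$
Since $w\to\infty$, the left side is at most $\eta$, and then so is $\omega$.

Finally, $(O_k-\varsigma_{k+2}I)Y_k=\eta$ for $k=1,2$. Condition 3 gives $O_k=\varsigma_{k+2}I+\eta$ in these two degrees as well. Thus $d(f,f')\le\eta$. ∎

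## 4. Discussion and Conclusion

The transition has a simple description. In degree $\ell$, a band-limited in-plane uniform distribution supplies about $S(\ell)^2$ effective equations for $(2\ell+1)S(\ell)$ unknowns. Theorems 3 and 7 show that this local comparison gives the exact threshold. Theorem 3 is compatible with exact uniqueness, but it says that any such uniqueness rests on exponentially small features of the moments.

For the $43\times43$ images used in [15], $\lambda_*c\approx8.7$. The rank tests there for unknown in-plane uniform distributions become inconclusive at $L=8$ or $9$. This agrees with our threshold, although an asymptotic result does not predict it.

Adding mirror images to a dataset makes $\rho$ even, so that $D_k=0$. The proof of Theorem 3 then has half as many equations. It gives instability already above the root $0.0709\ldots$ of $\tau(x)=4x$. We do not know whether that value is sharp.

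Theorem 7 concerns Gaussian volumes and one family of densities, which suffices for sharpness. It does not provide an efficient algorithm. We leave open its extension to all generic band-limited densities, and whether distributions that are not band-limited can be stable between $\lambda_*c$ and $\lambda^*c$.

## Appendix A. Counting radial functions

*Proof of Lemma 1.* Define $PW_\ell^b$ as in Section 2.2, with the integral taken over $(0,b)$. By the Paley–Wiener theorem for Hankel transforms [7], it consists of the functions $F$ of finite norm and exponential type at most $b$ for which $r^{-\ell}F$ is even and entire. This proves (a).

For (b) we use the classical device of oversampling with a window. Put $b=1+\epsilon$, and let $z_j$ be the positive zeros of $j_\ell(br)$. Parseval's identity for Fourier–Bessel series gives weights $\omega_j>0$ with
$$\|G\|^2=\sum_j\omega_j|G(z_j)|^2\qquad(G\in PW_\ell^b).$$
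The Cauchy–Schwarz inequality gives $|G(r)|\le2\|G\|$.

Let $\Pi_\ell$ be the orthogonal projection whose kernel consists of the $F\in PW_\ell$ that vanish at all $z_j\le bc$. The Bessel function $J_\nu$ has at most $x\tau(\nu/x)+\frac14$ zeros in $(0,x]$ [6]. Since $\partial_x(x\tau(\ell/x))\le1/\pi$, the rank of $\Pi_\ell$ is at most
$$c\,\tau(\ell/c)+(b^2-1)c/\pi+\tfrac14\le c\big(\tau(\ell/c)+\epsilon\big).$$
It is zero for $\ell\ge2c$.

Let $m$ be the largest even integer below $\epsilon^2c/e$, and put
$$u(t)=\left(\frac{\sin(\epsilon t/m)}{\epsilon t/m}\right)^m.$$
This function is nonnegative on the real line, has type $\epsilon$, and is at most $e^{-m}$ for $|t|\ge\epsilon c$. For $F\in\ker\Pi_\ell$ and $0\le r\le c$, the function $G(t)=F(t)\big(u(t-r)+u(t+r)\big)$ lies in $PW_\ell^b$. Parseval's identity, applied to $G$ and to $F$, gives
$$|F(r)|\le|G(r)|\le2\|G\|\le4e^{-m}\|F\|.$$
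This proves (b).

By (b), $\Pi_\ell$ is injective on $\mathcal R_\ell$. So $S(\ell)\le c\,\tau(\ell/c)+o(c)$ uniformly, and $S(\ell)=0$ for $\ell\ge2c$. The Landau–Weyl law [11] gives
$$\sum_\ell(2\ell+1)S(\ell)=\frac{2c^3}{9\pi}+o(c^3)=c^3\int_0^12x\tau(x)\,dx+o(c^3).$$
By (a) and the min–max principle, $S(\ell+2)\le S(\ell)$. Since $\tau$ is Lipschitz, a deficit of order $c$ at one degree would persist over order $c$ further degrees. It would remove order $c^3$ from the sum, which is impossible. This proves (c). ∎

## Appendix B. Fibers of quadratic maps

We use the Vitushkin covering method [19], with attention to the dependence on the dimension.

*Proof of Lemma 4.* Keep a maximal set of components of $Q$ whose differentials are generically independent. By Sard's theorem, for almost every $x$ these differentials are independent along the whole fiber of the retained components through $x$. The discarded components are constant on each connected component of that fiber.

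We may therefore assume that $Q$ is a submersion along the fiber through $x$, provided that we find $x'$ in the connected component of $x$.

Choose a regular value $v$ of the map $(x,y)\mapsto dQ(x)^Ty$ from $\mathbb R^{M+m}$ to $\mathbb R^M$. Its preimage $\tilde\Sigma$ has dimension at most $m$ and is defined by equations of degree at most two. Let $\Sigma$ be its projection to $\mathbb R^M$.

Suppose that the component of $x$ stays within distance $\theta\sqrt M$ of $x$. It is then compact, and the maximum of $\langle v,\cdot\rangle$ on it is attained at a point of $\Sigma$. So it suffices to bound the probability that $\|x\|\le2\sqrt M$ and $\operatorname{dist}(x,\Sigma)\le\theta\sqrt M$.

Take a cubic grid of side $\theta\le1$. Translate it so that $\Sigma$ misses all grid flats of codimension greater than $m$. We count the closed cubes that meet $\Sigma$ and lie in the ball of radius $4\sqrt M$.

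For each such cube, choose a face of minimal dimension that meets $\Sigma$, and let $\Phi$ be its affine hull. Some connected component of $\tilde\Sigma\cap(\Phi\times\mathbb R^m)$ projects into the relative interior of this face. By Milnor's bound [14], there are at most $2\cdot3^{M+m-1}$ such components for each $\Phi$. Each face belongs to at most $2^M$ cubes.

A translate of $\theta\mathbb Z^j$ has at most
$$e^{8M}\sum_pe^{-\|p\|^2/2}\le e^{8M}(4/\theta)^j$$
points in the ball of radius $4\sqrt M$. Summing over the choices of $j\le m$ coordinates, we obtain at most $C^M\theta^{-m}$ cubes.

The point $x$ lies within $2\theta\sqrt M$ of the center of one of these cubes. A ball of that radius has Gaussian measure at most $(2\sqrt e\,\theta)^M$. The probability in question is thus at most $(C\theta^\alpha)^M$, which is below $e^{-M}$ for small $\theta$. Adding $\Pr(\|x\|>2\sqrt M)\le e^{-M/2}$ finishes the proof. ∎

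## Appendix C. Densities of band limit three

*Proof of Lemma 6.* The half-turn used in Lemma 2 shows that the odd part of $\rho$ does not contribute to $m_1$. The part of $m_2$ that is even in $\psi$ is given by the addition theorem. Lemma 2 with $P=4$ shows that the odd part involves only the blocks $(k,k)$, $(k,k+2)$ and $(k+2,k)$.

*Diagonal blocks.* The representation $\mathcal H_p$ occurs at most once in $\operatorname{End}\mathcal H_k$. Hence $B_{kk}^{\rho_p}$ is a scalar multiple of $T_k(\rho_p)$. Pairing with the zonal harmonic $P_p(z)$ determines the scalar:
$$B_{kk}^{\rho_p}(\psi)=\frac{\mathbf y_k(e_0)^T\,T_k(P_p)\,\mathbf y_k(e_\psi)}{(2p+1)\|T_k(P_p)\|_F^2}\;T_k(\rho_p).$$
We have $T_k(P_1)=iJ_3$ and $T_k(P_3)=\frac i2\big(5J_3^3-(3\Lambda-1)J_3\big)$. The denominators are $(2k+1)\Lambda$ and $(2k+1)\Lambda(\Lambda-2)(\Lambda-\frac34)$, respectively.

In the numerator, $iJ_3$ acts as $-\partial_\psi$ on $(2k+1)P_k(\cos\psi)$. With $t=\cos\psi$, Legendre's equation gives
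$$B_{kk}^{\rho_1}=\frac{\sin\psi\,P_k'(t)}{\Lambda}\,T_k(\rho_1),\qquad B_{kk}^{\rho_3}=\sin\psi\,\frac{(\Lambda-2)P_k'(t)-\frac52tP_k''(t)}{\Lambda(\Lambda-2)(\Lambda-\frac34)}\,T_k(\rho_3).$$
Now substitute $tP_k''=P_{k+1}''-(k+2)P_k'$ and $(2k+1)P_k'=P''_{k+1}-P''_{k-1}$. This gives
$$B_{kk}^{\rho_1+\rho_3}=k^{-3}\sin\psi\,\big((P''_{k+1}-P''_{k-1})H_k+P''_{k+1}X_k\big).$$

*Off-diagonal blocks.* By Lemma 2, $B_{k,k+2}(\psi)=\sin\psi\,P''_{k+1}(t)\,M$ for a constant matrix $M$. Apply (1) with $h=(a\cdot\mathbf n)^3$ and $g=P''_{k+1}$, and pair with $u\in\mathcal H_k$ and $v\in\mathcal H_{k+2}$. The left side is
$$\frac{k(k+1)(k+2)(k+3)}{2k+3}\langle u,Mv\rangle.$$

On the right, only the leading coefficient $(2k+1)!!/(k-1)!$ of $g$ contributes. For homogeneous $q$ of degree $k+2$ we have $\int qv=q(\partial)v/(2k+5)!!$. By Euler's identity, the right side is therefore
$$\frac1{(2k+3)(2k+5)}\int u(x)\;d^3v_x(a\times x,a\times x,a\times x)\,dx .$$
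Since $a\cdot a=0$, the third derivative here equals $\Omega_a^3v-3(a\cdot x)\Omega_a\partial_av$. Its component in $\mathcal H_k$ is $-3\Omega_a\partial_a^2v/(2k+3)$. Hence $M=k^{-3}Y_k$. The block $(k+2,k)$ follows by transposing and reversing $\psi$. ∎

*Proof of Lemma 8.* Conditions 1 and 2 hold almost everywhere. Condition 3 is Zariski open, so one complex example suffices.

Write $\partial_+=\partial_1+i\partial_2$. For $\rho_3=z(x+iy)^2$, polarization makes $Y_k$ a nonzero multiple of $J_3\partial_+^2+2J_+\partial_+\partial_3$. The standard regular solid harmonics $R_\ell^m$ satisfy
$$\partial_3R_\ell^m=R_{\ell-1}^m,\qquad\partial_+R_\ell^m=R_{\ell-1}^{m+1},\qquad J_+R_\ell^m=(\ell+m+1)R_\ell^{m+1}.$$
So this operator sends $R_{k+2}^{m-2}$ to $(2k+3m)R_k^m$. It is onto for $k=1,2$.

(a) The operators $\Omega_a$ and $\partial_a$ have norm $O(k)$, so $X_k$ and $Y_k$ are bounded. By Schur's lemma, $\|Y_k\|_F/\|\rho_3\|$ does not depend on $\rho_3$. Applying $J_+\partial_+^2$ to $(x-iy)^{k+2}$ shows that this operator has norm at least one, which gives the lower bound.

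Consider sums of boundedly many terms $p(J/k)\,Y_k[h]\,p'(J/k)$ with bounded coefficients. Here $p,p'$ are words of bounded length, and $Y_k[h]$ is the matrix $Y_k$ formed from a cubic harmonic $h$ of bounded norm. By equivariance, this class is preserved by commutators with each $J_i$.

We can write $H_k=k\,q(J/k)$ and $H_{k+2}=k\,q(J/k)+\tilde q(J/k)$, where $q,\tilde q$ are noncommutative cubics with bounded coefficients. By the Leibniz rule, $\nabla$ also preserves the class. This bounds $\nabla^jY_k$. The same argument applies to $X_k$, which is a polynomial in $J/k$ with bounded coefficients.

(b) For $k\le\sqrt c$ the dimension suffices. Otherwise we use coherent states [12]. Let $v_{\mathbf n}$ be a unit eigenvector of $\mathbf n\cdot J$ with eigenvalue $k$. Then
$$\sum_i\|(J_i/k-n_i)v_{\mathbf n}\|^2=\frac1k,\qquad(2k+1)\int v_{\mathbf n}v_{\mathbf n}^*\,d\mathbf n=I.$$
With $h=(\rho-1)/2$, it follows that $\|(-iH_k/k-h(\mathbf n))v_{\mathbf n}\|\le Ck^{-1/2}$.

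Let $\Pi$ be the spectral projection of $-iH_k/k$ for an interval with center $t$ and length $6w/k\le6k^{-1/2}$. If $|h(\mathbf n)-t|\ge k^{-1/4}$, then $\|\Pi v_{\mathbf n}\|^2\le Ck^{-1/2}$.

The remaining $\mathbf n$ have measure at most $Ck^{-1/24}$, uniformly in $t$. This follows from the Remez inequality, since in stereographic charts $h-t$ is a positive weight times a polynomial of degree at most six whose norm is bounded below. Hence $\operatorname{tr}\Pi\le Ck^{23/24}$.

(c) The two commutators control $[O,J_3]$ and $[O,T_k(\rho_3)]$ up to a power of $c$. The first of these bounds the off-diagonal part of $O$ in the eigenbasis of $J_3$. The second then bounds the differences of diagonal entries along the connected graph (6). So $O$ is close to a scalar matrix. Being real and orthogonal, it is equally close to $\pm I$, up to a factor of two. ∎

## Appendix D. Random volumes

*Proof of Lemma 9.* Since $\lambda<\lambda_*$, Lemma 1(c) gives $\alpha>0$ such that $2\ell+5+\alpha c\le S(\ell)\le c$ for all $\ell\le L$. Part (a) follows from the usual singular value bounds for rectangular Gaussian matrices.

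For (b), note that the $W_\ell$ with $\ell\le L$ are independent, uniformly distributed subspaces of $\mathcal R_\ell$, of codimension at least $\alpha c$. A fixed unit vector of $\mathcal L$ has squared distance at least $\alpha/2$ from $W_\ell$, except with probability $e^{-\gamma c}$.

Condition on $W_k$, and take a $\sqrt\alpha/4$-net of its unit sphere with at most $e^{Cc}$ points. Choose $s$ with $s\gamma>C+1$. A union bound shows that each net point is at distance at least $\sqrt{\alpha/2}$ from one of $W_{k+2},\dots,W_{k+2s}$. This proves (b).

For (c), put $d=\lfloor\alpha c/2\rfloor$, and let $G,G'$ be independent standard Gaussian matrices with $d$ rows. We claim that, except with probability $\exp(-\kappa c^{1/50})$,
$$\|GZG'^T\|_F\ge\kappa c\|Z\|_F\quad\text{for all banded }Z.\tag{10}$$

By Lemma 8(b), the band has at most $K=c^{24/25}$ positions in each row and column. Write $Z=\sum_ie_iz_i^T$, where the $e_i$ form the eigenbasis and each $z_i$ lies in a fixed space of dimension at most $K$. Except with probability $e^{-\gamma c}$, we have $\|G'\|^2\le Cc$, and $\|G'z\|^2\ge d\|z\|^2/4$ on all these spaces. Condition on such a $G'$.

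For each row $g^T$ of $G$, consider the Hermitian form
$$Z\mapsto\|g^TZG'^T\|^2\cdot\mathbf 1\Big\{\max_i|g^Te_i|^2\le c^{1/50}\Big\}.$$
Without the indicator, its mean is $\sum_i\|G'z_i\|^2\ge d\|Z\|_F^2/4$. The indicator changes the mean by $o(1)\|Z\|_F^2$. By the Cauchy–Schwarz inequality in each column, the form is at most $CcKc^{1/50}\|Z\|_F^2$.

The matrix Chernoff inequality [17] concerns independent positive semidefinite $n\times n$ matrices of norm at most $R$, whose sum has mean at least $\mu I$. It says that the sum is at least $\mu I/2$ except with probability $ne^{-\mu/8R}$. Taking $\mu=d^2/5$, $R=Cc^{2-1/50}$ and $n\le c^2$ proves (10).

For the second inequality in (c), condition on $W_{k-2}$ and $W_{k+2}$. Choose mutually orthogonal $d$-dimensional subspaces of $\mathcal R_k\cap W_{k-2}^\perp$ and $\mathcal R_k\cap W_{k+2}^\perp$. The projections of $\sqrt c\,A_k$ onto them are independent standard Gaussian matrices, so (10) applies.

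For the first inequality, put $M=A_k^TN_{k+2}A_k$ and $M'=A_{k+2}^TN_kA_{k+2}$. The squared norm to be bounded is $\operatorname{tr}(MZM'Z^*)$, which is monotone in each of $M$ and $M'$.

Multiplying $A_k$ or $A_{k+2}$ on the right by an orthogonal matrix changes neither its law nor its range. So, given their spectra, $M$ and $M'$ have independent Haar eigenbases. Moreover, $\mathcal R_k\cap W_{k+2}^\perp$ has dimension at least $2d$. Hence the largest $\min(d,2k+1)$ eigenvalues of $M$ are at least $\kappa$, except with probability $e^{-\gamma c}$. The same holds for the largest $\min(d,2k+5)$ eigenvalues of $M'$.

We can therefore couple $(M,M')$ with independent Wishart matrices $(G^TG,G'^TG')$ that have the same ordered eigenbases. Outside an event of probability $e^{-\gamma c}$, we then have $M\succeq\kappa G^TG/c$ and $M'\succeq\kappa G'^TG'/c$. Inequality (10) and a union bound over $k$ complete the proof. ∎
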